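\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diff}{\mathtt{diff}}
\newcommand{\ARRAY}{\mathtt{ARRAY}}
\newcommand{\INDEX}{\mathtt{INDEX}}
\newcommand{\ELEM}{\mathtt{ELEM}}
\newcommand{\AXD}{\mathcal{AX}_{\diff}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ux}{\underline x}

\title{Quantifier-free Interpolation for Arrays with $\diff$,\\ One Variable at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruttomesso, Ghilardi and Ranise showed that the extensional theory of arrays has quantifier-free interpolants once its extensionality axiom is Skolemized by a function $\diff$. They gave a non-constructive proof by amalgamation and a constructive one by rewriting.

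We give one short, self-contained argument that yields both existence and an algorithm. It has two parts:
\begin{enumerate}
\item[(1)] a model of $A$ and a model of $B$ can be glued if they satisfy the same equations between finitely many shared test terms and no private variable equals a test term;
\item[(2)] a private variable that does equal a test term is removed by substitution.
\end{enumerate}
The interpolant is given by a single recursive formula and can be computed in exponential time. The same proof gives the existence of interpolants in the presence of free function and predicate symbols, and hence strong amalgamation.
\end{abstract}

\section{Introduction}

By Craig's theorem~\cite{Cra57}, two jointly unsatisfiable formulae $A$ and $B$ have an interpolant: a formula in their common vocabulary that follows from $A$ and contradicts $B$. Model checkers use interpolants to approximate sets of reachable states~\cite{McM03}, and usually need them to be quantifier-free. In the extensional theory of arrays this cannot always be achieved~\cite{KMZ06}. The standard counterexample, due to Jhala, is
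\begin{equation}\label{eq:jhala}
\begin{aligned}
A&\equiv wr(b,i,e)=a,\\
B&\equiv rd(a,j)\neq rd(b,j)\wedge rd(a,k)\neq rd(b,k)\wedge j\neq k .
\end{aligned}
\end{equation}
An interpolant has to say that $a$ and $b$ differ in at most one place, but no common term denotes an index.

Bruttomesso, Ghilardi and Ranise~\cite{BGR12} added a function $\diff$, which picks an index where two distinct arrays differ, and proved that the resulting theory $\AXD$ has quantifier-free interpolants. Their first proof describes arbitrary models and their embeddings through the relation ``differing at finitely many indexes'', amalgamates them, and applies a theorem of Bacsich~\cite{Bac75}. It gives no algorithm other than blind search. Their second proof obtains an algorithm from normal forms for constraints, an extension of Knuth--Bendix completion, and a calculus of interpolating metarules.

\subsection{Contributions}

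We give a new proof of this theorem, for arbitrary quantifier-free $A$ and $B$, which may themselves contain $\diff$. We keep $A$ and $B$ fixed and argue by downward induction on the set $S$ of variables that the interpolant is \emph{allowed} to contain.

To $S$ we attach a finite set of \emph{test terms}. If a forbidden variable $x$ equals a test term $t$, we take an interpolant in which $x$ is allowed and substitute $t$ for $x$. We are left with the \emph{generic} models, in which no forbidden variable equals a test term. The only fact about arrays in the induction is that a generic model of $A$ and a generic model of $B$ can be glued if they satisfy the same equations between test terms (Lemma~\ref{lem:glue}).

This gluing is easier than amalgamation. The two models overlap in finitely many indexes, so one nested write can overwrite the whole overlap, and only the finitely many arrays named by variables have to be transported. The proof (Lemma~\ref{lem:glue} and Theorem~\ref{thm:main}) uses no outside result. In particular it needs no compactness, amalgamation criterion, rewriting, or interpolation procedure for another theory. It does reuse ideas from~\cite{BGR12} and elsewhere, which are credited in Section~\ref{sec:related}.

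\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the whole proof of the interpolation theorem. Section~\ref{sec:alg} reads the proof as an algorithm. Section~\ref{sec:free} adds free symbols and recovers strong amalgamation. Section~\ref{sec:related} compares the argument with earlier ones.

\section{Formal preliminaries}\label{sec:prelim}

\subsection{The theory and its models}

The theory $\AXD$ has sorts $\ARRAY$, $\INDEX$, $\ELEM$ and function symbols $rd$, $wr$, $\diff$. Its axioms are the universal closures of
\begin{gather}
rd(wr(a,i,e),i)=e,\qquad i\neq j\to rd(wr(a,i,e),j)=rd(a,j),\label{ax:rw}\\
a\neq b\to rd(a,\diff(a,b))\neq rd(b,\diff(a,b)).\label{ax:diff}
\end{gather}
A \emph{model} is a structure with non-empty sorts that satisfies these axioms, together with an assignment to the variables. Satisfiability and entailment ($\vdash$) refer to such models.

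By~\eqref{ax:diff}, an array is determined by its entries. We may therefore regard the arrays of any model as functions from indexes to elements, with $rd$ as application and $wr$ as update. Conversely, for non-empty sets $I$ and $D$, the \emph{standard structure} whose arrays are all functions $I\to D$ satisfies~\eqref{ax:rw}. Any partial interpretation of $\diff$ on it that respects~\eqref{ax:diff} extends to a total one that does: for each remaining pair, pick an index where the two functions differ, or any index if they are equal.

For lists of terms $J\equiv j_1,\dots,j_m$ and $E\equiv e_1,\dots,e_m$, we write $wr(a,J,E)$ for $wr(\cdots wr(a,j_1,e_1)\cdots,j_m,e_m)$, which is $a$ if $m=0$. We write $rd(a,J)$ for the list $rd(a,j_1),\dots,rd(a,j_m)$.

\subsection{Interpolants and flat formulae}

Let $\var(\phi)$ be the set of variables of $\phi$, and let $\phi(t/x)$ be the result of substituting $t$ for $x$ in $\phi$. A quantifier-free formula $\theta$ \emph{separates} $A$ from $B$ if $A\vdash\theta$ and $B\vdash\neg\theta$. It is an \emph{interpolant} if moreover $\var(\theta)\subseteq\var(A)\cap\var(B)$.

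A formula is \emph{flat} if it is the conjunction of a Boolean combination of equalities between variables and of some \emph{definitions} $f(\ux)=y$, where $\ux$ is a tuple of variables and $y$ is a variable. A quantifier-free $\phi$ is flattened, with linear growth, by naming each compound subterm with a fresh variable. The result entails $\phi$, and every model of $\phi$ satisfies it once the fresh variables are reassigned. So if we flatten $A$ and $B$ with disjoint sets of fresh variables, the satisfiability of $A\wedge B$ is unaffected, and an interpolant for the new pair is one for the old pair.

\section{Arrays with $\diff$ and Quantifier-free Interpolation}\label{sec:main}

Fix flat formulae $A$ and $B$. Put $C=\var(A)\cap\var(B)$ and $V=\var(A)\cup\var(B)$. The letter $S$ always denotes a set with $C\subseteq S\subseteq V$.

\subsection{Gluing generic models}

\begin{definition}\label{def:test}
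Let $J$ list the index variables of $S$. The \emph{basic terms} over $S$ are the variables of $S$ and the terms $f(\ux)$ with $f$ a function symbol and $\ux$ in $S$. The finite set $T_S$ of \emph{test terms} consists of the basic terms and the terms
\[
wr(c,J,E)\qquad\text{and}\qquad \diff(c\triangleleft d,\,d),\quad\text{where } c\triangleleft d\equiv wr(c,J,rd(d,J)).
\]
Here $c,d$ are array variables of $S$, and $E$ is any list of basic terms of sort $\ELEM$ with the same length as $J$.

The \emph{$S$-type} of a model is the conjunction of the equalities and disequalities between test terms that are true in it. A model of $\phi$ is an \emph{$S$-generic model of $\phi$} if no variable in $\var(\phi)\setminus S$ has the same value as a test term.
\end{definition}

Note that $c\triangleleft d$ is itself a test term. It agrees with $d$ at the indexes in $J$ and with $c$ elsewhere.

\begin{lemma}[Gluing]\label{lem:glue}
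If an $S$-generic model $\cM_0$ of $A$ and an $S$-generic model $\cM_1$ of $B$ have the same $S$-type, then $A\wedge B$ is satisfiable.
\end{lemma}

\begin{proof}
Put $\phi_0\equiv A$ and $\phi_1\equiv B$. For $s=0,1$, let $V_s=S\cup\var(\phi_s)$, so that $V_0\cap V_1=S$. Let $I_s$ and $D_s$ be the sets of indexes and elements of $\cM_s$, and let $t^s$ be the value of a term $t$ in $\cM_s$. Genericity says:
\begin{equation}\tag{G}
\text{if $x\in V_s$ and $x^s=t^s$ for some test term $t$, then $x\in S$.}
\end{equation}
As the types are equal, we can replace $\cM_1$ by an isomorphic copy so that each variable in $J$ and each basic term of sort $\ELEM$ has the same value in both models, and the models share no other index or element. Thus $\bar J=I_0\cap I_1$ is the set of values of $J$. Take new objects $\infty,*,*_0,*_1$. We shall give every $x\in V$ a value $\hat x$ in the standard structure over
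\[
I=I_0\cup I_1\cup\{\infty\},\qquad D=D_0\cup D_1\cup\{*,*_0,*_1\}.
\]

\smallskip\noindent\emph{Step 1: the assignment.}
For an index or element variable $x\in V_s$, put $\hat x=x^s$. For an array variable $c\in S$, the functions $c^0$ and $c^1$ agree on $\bar J$, because the terms $rd(c,J)$ are basic. Let $\hat c$ be their union, extended by $\hat c(\infty)=*$.

For array variables $a,b\in V_s$, write $a\sim_s b$ if every index where $a^s$ and $b^s$ differ is the value in $\cM_s$ of a variable of $V_s$. This is an equivalence relation. We claim:
\begin{equation}\label{eq:claim}
\text{if $c,d\in S$ and $c\sim_s d$, then $\hat c$ and $\hat d$ agree outside $\bar J$.}
\end{equation}
Suppose that $c\triangleleft d\neq d$ in $\cM_s$. Then $\diff(c\triangleleft d,d)^s$ is an index outside $\bar J$ where $c^s$ and $d^s$ differ. It is therefore the value of a variable in $V_s\setminus S$, against (G). So $c\triangleleft d=d$ belongs to the common type and holds in both models, which gives~\eqref{eq:claim}.

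For an array variable $a\in V_s\setminus S$, let $\hat a$ agree with $a^s$ on $I_s$. Outside $I_s$, let it agree with $\hat c$ if $a\sim_s c$ for some $c\in S$, and let it be constantly $*_s$ otherwise. By~\eqref{eq:claim}, the choice of $c$ does not matter, and for all array variables $a,b\in V_s$:
\begin{equation}\label{eq:pad}
\text{$\hat a$ extends $a^s$, and if $a\sim_s b$ then $\hat a$ and $\hat b$ agree outside $I_s$.}
\end{equation}

\smallskip\noindent\emph{Step 2: equalities.}
For variables $x,y$ of the same sort we have:
\begin{enumerate}
\item[(a)] if $x,y\in V_s$, then $\hat x=\hat y$ iff $x^s=y^s$;
\item[(b)] if $x\in V_0$, $y\in V_1$ and $\hat x=\hat y$, then $x,y\in S$.
\end{enumerate}
Part (a) is trivial for indexes and elements, and follows from~\eqref{eq:pad} for arrays. In (b), if one of $x,y$ is in $S$, then so is the other, by (a) and (G). Suppose that neither is. If they are indexes or elements, their value lies in $I_0\cap I_1$ or $D_0\cap D_1$, against (G). If they are arrays, they were not both extended by constants, since $\hat x(\infty)=\hat y(\infty)$ and $*_0\neq *_1$. By symmetry, assume $y\sim_1 c$ with $c\in S$. On $I_0\setminus\bar J$ we then have $x^0=\hat y=\hat c=c^0$. On $\bar J$ we have $x^0=y^1$, so these entries lie in $D_0\cap D_1$ and are values of basic terms. Hence $x^0$ is the value of a test term $wr(c,J,E)$, again against (G).

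\smallskip\noindent\emph{Step 3: the formulae hold.}
By (a), the Boolean part of $\phi_s$ remains true. By~\eqref{eq:pad}, so does each of its definitions $rd(a,i)=e$, and also each of its definitions $wr(a,i,e)=b$, since the latter implies $a\sim_s b$.

For each definition $\diff(a,b)=i$ of $A$ or $B$, set $\diff(\hat a,\hat b)=\hat\imath$. By (a), two definitions from the same formula cannot conflict. Suppose that $\diff(a,b)=i$ is in $A$ and $\diff(a',b')=i'$ is in $B$, with $\hat a=\hat a'$ and $\hat b=\hat b'$. By (b), we have $a,b\in S$, so $\diff(a,b)$ is a test term and $i\in S$ by (G). Thus $\diff(a,b)=i$ belongs to the common type. Both definitions therefore hold in $\cM_1$ and have their variables in $V_1$, and (a) again excludes a conflict.

This partial interpretation respects~\eqref{ax:diff}: for a definition $\diff(a,b)=i$ of $\phi_s$ with $\hat a\neq\hat b$, we have $a^s\neq b^s$ by (a), so the two arrays differ at $i^s=\hat\imath$. Extending it to all pairs gives a model of $A\wedge B$.
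\end{proof}

\subsection{The interpolant}

Let $\beta_S$ be the disjunction of the finitely many $S$-types of $S$-generic models of $A$. Define $\theta_S$ by recursion on $|V\setminus S|$:
\begin{equation}\label{eq:theta}
\theta_S\;\equiv\;
\bigvee_{\substack{x\in\var(A)\setminus S\\ t\in T_S}}\theta_{S\cup\{x\}}(t/x)
\;\;\vee\;\;
\Biggl(\beta_S\;\wedge
\bigwedge_{\substack{z\in\var(B)\setminus S\\ t\in T_S}}\theta_{S\cup\{z\}}(t/z)\Biggr).
\end{equation}
Here $t$ ranges over the test terms of the appropriate sort. Empty disjunctions are $\bot$ and empty conjunctions are $\top$, so the case $S=V$ needs no separate treatment. By induction, $\theta_S$ is quantifier-free and its variables lie in $S$.

\begin{theorem}\label{thm:main}
Any two quantifier-free formulae whose conjunction is $\AXD$-unsatisfiable have a quantifier-free interpolant. For flat $A$ and $B$, the formula $\theta_C$ is one.
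\end{theorem}

\begin{proof}
We may assume that the formulae are flat. We show by induction on $|V\setminus S|$ that $\theta_S$ separates $A$ from $B$. Let $x,z,t$ range as in~\eqref{eq:theta}. Since $S\supseteq C$, the variable $z$ does not occur in $A$ and $x$ does not occur in $B$. Substituting in the induction hypothesis therefore gives
\begin{equation}\label{eq:subst}
A\vdash\theta_{S\cup\{z\}}(t/z)\qquad\text{and}\qquad B\vdash\neg\theta_{S\cup\{x\}}(t/x).
\end{equation}

Take a model of $A$. If it satisfies some equation $x=t$, then it satisfies $\theta_{S\cup\{x\}}(t/x)$, because it satisfies $\theta_{S\cup\{x\}}$. Otherwise it is $S$-generic, so it satisfies $\beta_S$ and, by~\eqref{eq:subst}, the whole bracket in~\eqref{eq:theta}. In both cases $\theta_S$ is true.

Take a model of $B$. By~\eqref{eq:subst}, it suffices to show that the bracket is false. If the model satisfies some equation $z=t$, then it falsifies $\theta_{S\cup\{z\}}(t/z)$, because it falsifies $\theta_{S\cup\{z\}}$. Otherwise it is $S$-generic, and it falsifies $\beta_S$ by Lemma~\ref{lem:glue}, since $A\wedge B$ is unsatisfiable.
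\end{proof}

\section{The Interpolation Algorithm}\label{sec:alg}

\subsection{Computing the interpolant}

Formula~\eqref{eq:theta} is an algorithm as soon as we can list the types in $\beta_S$. For this it is enough to inspect small models. Let $n$ be the length of the input, so that $|V|=O(n)$ after flattening.

\begin{lemma}\label{lem:small}
Let $\phi$ be flat, with $\var(\phi)\subseteq V$. For every $S$-generic model $\cM$ of $\phi$ there is one of the same $S$-type on a standard structure with $O(n^2)$ indexes and $O(n^3)$ elements.
\end{lemma}

\begin{proof}
Let $I$ contain the values in $\cM$ of all index variables of $V$ and all test terms of sort $\INDEX$. For any two array variables of $V$ that differ outside the values of $J$, add an index witnessing this. Let $D$ contain the values of the element variables of $V$ and the entries on $I$ of its array variables. These sets have the required sizes, and we may take them non-empty. Restrict the array variables to $I$, and keep the values of the other variables.

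Each test term of sort $\ARRAY$ agrees with an array variable outside the values of $J$. So array variables and test terms that are distinct in $\cM$ have distinct restrictions to $I$. We can therefore give $\diff$ its old values on the argument pairs occurring in $\phi$ or in $T_S$. These values lie in $I$, so they still respect~\eqref{ax:diff}, and we extend $\diff$ to all pairs. The definitions of $\phi$, and all equalities among variables and test terms, keep their truth values.
\end{proof}

\begin{theorem}\label{thm:alg}
Given quantifier-free $A$ and $B$ of total length $n$ in the signature of $\AXD$, one can decide whether $A\wedge B$ is satisfiable, and compute a quantifier-free interpolant if it is not, in time $2^{O(n^3\log n)}$.
\end{theorem}

\begin{proof}
Flatten the input. There are $O(n^2)$ basic terms of sort $\ELEM$, hence $2^{O(n\log n)}$ test terms, each of length $O(n)$. In a model from Lemma~\ref{lem:small}, only the values of the variables in $V$ and of $\diff$ on $O(n^2)$ pairs matter. These data take $O(n^3\log n)$ bits. Enumerate all such data, keep those in which $\diff$ is single-valued and respects~\eqref{ax:diff}, and evaluate $\phi$, genericity and the type.

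With $\phi\equiv A\wedge B$ and $S=V$, where every model of $\phi$ is generic, this decides satisfiability. With $\phi\equiv A$ it computes $\beta_S$. Both take time $2^{O(n^3\log n)}$. The recursion~\eqref{eq:theta} has depth $O(n)$ and branching $2^{O(n\log n)}$, and each substitution multiplies length by $O(n)$. Unfolding it costs a further factor $2^{O(n^2\log n)}$.
\end{proof}

\subsection{An Example}

Most of~\eqref{eq:theta} can often be omitted. The induction step works with any separating formulae in place of $\theta_{S\cup\{x\}}$ and $\theta_{S\cup\{z\}}$, and with any selection of the equations $x=t$ and $z=t$. It only requires $\beta_S$ to be true in the models of $A$ where no selected $x=t$ holds, and false in the models of $B$ where no selected $z=t$ holds.

Consider the pair~\eqref{eq:jhala}. For $S=\{a,b,i,e\}$, the formula $A$ itself separates $A$ from $B$. For $S=\{a,b,i\}$, select only $e=rd(a,i)$. This holds in every model of $A$, so we can take $\bot$ for $\beta_S$ and obtain $wr(b,i,rd(a,i))=a$. For $S=\{a,b\}$, select only $i=\diff(a,b)$. A model of $A$ in which this fails satisfies $a=b$, and no model of $B$ satisfies $a=b$. Taking $a=b$ for $\beta_S$, we obtain
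\[
wr\bigl(b,\diff(a,b),rd(a,\diff(a,b))\bigr)=a\;\;\vee\;\;a=b .
\]
The second disjunct implies the first, which is the interpolant found in~\cite{BGR12}.

\section{Free Symbols and Strong Amalgamation}\label{sec:free}

The semantic proof in~\cite{BGR12} also establishes strong amalgamation, which matters when theories are combined. Our argument recovers this too, because Step~3 of Lemma~\ref{lem:glue} treats $\diff$ almost as a free symbol.

\begin{theorem}\label{thm:free}
Let $A$ and $B$ be quantifier-free formulae that may contain free function and predicate symbols on the three sorts. If $A\wedge B$ is $\AXD$-unsatisfiable, they have a quantifier-free interpolant all of whose free symbols occur in both.
\end{theorem}

\begin{proof}
Allow atoms $P(\ux)$ in the Boolean part of a flat formula. In Definition~\ref{def:test}, let $f$ range over $rd$, $wr$, $\diff$ and the common free function symbols. Let types also record the truth values of the atoms $P(\ux)$ with $P$ common and $\ux$ in $S$.

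Steps 1 and 2 of Lemma~\ref{lem:glue} are unchanged. In Step~3, interpret each free function symbol from its definitions, as we did $\diff$, and arbitrarily elsewhere. A symbol with definitions in both formulae is common, so the same argument excludes conflicts. For each atom $P(\ux)$ of $\phi_s$, give $P$, at the new values of $\ux$, the truth value of that atom in $\cM_s$. Conflicts within one formula are excluded by (a). Conflicts between the two are excluded by (b), the equality of types, and (a). The proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

The passage from such a statement to strong amalgamation is known~\cite{BGR14}. We include the short argument.

\begin{corollary}
Let $\cM_0,\cM_1$ be models of $\AXD$ with a common substructure $\cN$, whose sorts may be empty. There are embeddings $\nu_0,\nu_1$ of $\cM_0,\cM_1$ into one model of $\AXD$ that agree on $\cN$ and satisfy $\nu_0(u)=\nu_1(v)$ only if $u=v\in\cN$.
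\end{corollary}

\begin{proof}
Rename so that the two supports meet exactly in $\cN$. On each sort add a predicate $Q$, true in $\cM_0$ exactly outside $\cN$ and false everywhere in $\cM_1$. Use the members of $\cM_s$ as variables naming themselves, and let $\Delta_s$ be the set of literals in these variables that are true in $\cM_s$.

If $\Delta_0\cup\Delta_1$ were unsatisfiable, compactness and Theorem~\ref{thm:free} would give a quantifier-free formula over $\cN$ that is true in $\cM_0$ and false in $\cM_1$. This is impossible, as $\cN$ is still a common substructure. A model of $\Delta_0\cup\Delta_1$ gives embeddings $\nu_0,\nu_1$ that agree on $\cN$. If $\nu_0(u)=\nu_1(v)$, then $Q(u)$ is false, so $u\in\cN$. Hence $\nu_1(u)=\nu_1(v)$ and $u=v$.
\end{proof}

\section{Related work and Conclusions}\label{sec:related}

\subsection{Sources of the argument}

The interpolation theorem and strong amalgamation are due to Bruttomesso, Ghilardi and Ranise~\cite{BGR12}, and Theorem~\ref{thm:free} also follows from their results in~\cite{BGR14}. Their work is the closest to ours, and both halves of our proof have ancestors in it.

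In Lemma~\ref{lem:glue}, the idea of extending an array by copying a nearby shared array, or else by a constant, comes from their amalgam. So does the use of extra indexes to keep arrays apart. The relation $\sim_s$ is a form of the partial equality of Stump, Barrett, Dill and Levitt~\cite{SBDL01}, and is related to the weak equivalence of Christ and Hoenicke~\cite{CH15}.

Treating a private variable as shared once it equals a shared term is the Term Sharing technique of~\cite{BGR12}. It also drives the combination algorithm of~\cite{BGR14}, which builds on the equality interpolating theories of Yorsh and Musuvathi~\cite{YM05} and takes interpolation for the component theories as given. Substituting finitely many test terms for a variable is familiar from quantifier elimination~\cite{LW93}.

What we add is the explicit set $T_S$, the gluing lemma under the finite hypothesis of genericity, and the recursion~\eqref{eq:theta}. Sharing variables \emph{before} gluing shortens both of the original proofs. In the semantic proof, the longest step shows that an array in the image of both models comes from the common substructure, by following finite-difference classes through four structures. With a finite overlap this becomes the observation $x^0=wr(c,J,E)^0$ in Step~2. The description of embeddings and Bacsich's theorem are no longer needed. On the constructive side, $A$ and $B$ are never transformed after flattening. So there are no orderings, critical pairs or invariants, and termination is the decrease of $|V\setminus S|$.

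\subsection{Other interpolation methods}

Totla and Wies~\cite{TW13} reduce interpolation for arrays with $\diff$ to interpolation in a base theory. They instantiate the axioms with iterated $\diff$ terms and argue completeness through a general model-theoretic criterion. Our term $\diff(c\triangleleft d,d)$ is one step of such an iteration, and deeper terms arise by themselves from the substitutions in~\eqref{eq:theta}. Hoenicke and Schindler~\cite{HS18} interpolate the lemmas of a solver based on weak equivalence, within a proof tree preserving framework.

Ghilardi, Gianola and Kapur~\cite{GGK21}, and the same authors with Naso~\cite{GGKN22}, treat theories with ordered indexes in which $\diff$ returns the largest index where two arrays differ. They prove amalgamation and give reductions to a base theory, of polynomial size in~\cite{GGKN22}. Raya and Ringeissen~\cite{RR26} have recently adapted the amalgamation proof of~\cite{BGR12} to combinatory array logic with iterated $\diff$ operators. We make no claim about these richer theories.

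\subsection{Conclusions}

Quantifier-free interpolation for $\AXD$ follows from one gluing lemma and one induction, which also give an explicit interpolant. The algorithm of Theorem~\ref{thm:alg} was designed to have a short correctness proof, and it is not meant to compete with solver-based procedures in practice. The proof of Theorem~\ref{thm:main} uses nothing about arrays beyond Lemma~\ref{lem:glue}, so it is natural to ask which of the richer theories above have equally simple sets of test terms.

\begin{thebibliography}{99}

\bibitem{Bac75} P.~D. Bacsich. Amalgamation properties and interpolation theorems for equational theories. \emph{Algebra Universalis} 5, 1975.

\bibitem{BGR12} R.~Bruttomesso, S.~Ghilardi and S.~Ranise. Quantifier-free interpolation of a theory of arrays. \emph{Logical Methods in Computer Science} 8(2:04), 2012. arXiv:1204.2386.

\bibitem{BGR14} R.~Bruttomesso, S.~Ghilardi and S.~Ranise. Quantifier-free interpolation in combinations of equality interpolating theories. \emph{ACM Transactions on Computational Logic} 15(1), 2014. Preliminary version: arXiv:1203.3730.

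\bibitem{CH15} J.~Christ and J.~Hoenicke. Weakly equivalent arrays. In \emph{FroCoS}, 2015. arXiv:1405.6939.

\bibitem{Cra57} W.~Craig. Three uses of the Herbrand--Gentzen theorem in relating model theory and proof theory. \emph{Journal of Symbolic Logic} 22, 1957.

\bibitem{GGK21} S.~Ghilardi, A.~Gianola and D.~Kapur. Interpolation and amalgamation for arrays with MaxDiff. In \emph{FoSSaCS}, 2021. arXiv:2010.07082.

\bibitem{GGKN22} S.~Ghilardi, A.~Gianola, D.~Kapur and C.~Naso. General interpolation and strong amalgamation for contiguous arrays. arXiv:2204.11771, 2022.

\bibitem{HS18} J.~Hoenicke and T.~Schindler. Efficient interpolation for the theory of arrays. In \emph{IJCAR}, 2018. arXiv:1804.07173.

\bibitem{KMZ06} D.~Kapur, R.~Majumdar and C.~Zarba. Interpolation for data structures. In \emph{SIGSOFT FSE}, 2006.

\bibitem{LW93} R.~Loos and V.~Weispfenning. Applying linear quantifier elimination. \emph{The Computer Journal} 36(5), 1993.

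\bibitem{McM03} K.~L. McMillan. Interpolation and SAT-based model checking. In \emph{CAV}, 2003.

\bibitem{RR26} R.~Raya and C.~Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126, 2026.

\bibitem{SBDL01} A.~Stump, C.~Barrett, D.~Dill and J.~Levitt. A decision procedure for an extensional theory of arrays. In \emph{LICS}, 2001.

\bibitem{TW13} N.~Totla and T.~Wies. Complete instantiation-based interpolation. In \emph{POPL}, 2013.

\bibitem{YM05} G.~Yorsh and M.~Musuvathi. A combination method for generating interpolants. In \emph{CADE}, 2005.

\end{thebibliography}

\end{document}
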